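\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\hl}{\hat{\ell}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Individual Regret Bound for\\ Cooperative Nonstochastic Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agents that play a common nonstochastic multi-armed bandit and exchange delayed messages over a graph. Yi and Vojnovi\'c bounded the regret of every agent under a center-based \emph{follow-the-regularized-leader} (FTRL) algorithm with Tsallis entropy. We give a short, self-contained proof of their theorem, for the same algorithm and learning rate. The proof uses a neighbor of the center as its point of reference. This removes the key step of the original analysis, a bound on how fast action probabilities can grow, and with it the assumption that the time horizon is long. The same elementary lemmas also give their average regret bound for a decentralized algorithm.
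\end{abstract}

\section{Introduction}

Agents that face the same decision problem can learn faster by sharing what they observe. In the cooperative nonstochastic bandit problem, $N$ agents choose among $K$ arms for $T$ time steps. They sit at the nodes of a graph, and a message takes $d$ time steps to cross an edge. The aim is to make the regret of each agent $v$ decrease with the size of its neighborhood $\N(v)$.

\citet{BM19} achieved this by electing some agents as \emph{centers}. Each center runs a bandit algorithm on the observations of its neighborhood, and every other agent $v$ copies the action distribution of a center $C(v)$. \citet{YV23} let the centers run FTRL with Tsallis entropy. Their main theorem (Theorem~3.1 there) states that agent $v$ then has regret
\begin{equation}\label{eq:yv}
O\left(\sqrt{\frac{KT}{|\N(v)|}}+d\log(K)\sqrt{|\N(C(v))|\,T}\right),
\end{equation}
provided that $K\geq\max_v|\N(v)|$ and $T\geq 36(d+1)^2K\max_c|\N(c)|$, where $c$ ranges over the centers.

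The difficulty is a mismatch between two distributions. The usual analysis weights the variance of a center's loss estimator by its current distribution $p_t^c$. Most of the observations, however, come from neighbors that play the older distribution $p^c_{t-d}$. Yi and Vojnovi\'c reconcile the two by showing that $p^c_t(i)\leq 3p^c_{t-d}(i)$ for every arm $i$. This takes a quantitative estimate of a Lagrange multiplier and an induction over time, and it is the source of the condition on $T$.

In this work we avoid the mismatch by analyzing the distribution that the \emph{neighbors} play. The variance is then weighted by the distribution that generated the observations. Every other agent, including the center, is compared with a neighbor on the true losses. These are bounded, so the comparison needs only total variation distance and involves no ratio of probabilities.

\subsection{Summary of our contributions}

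We prove \eqref{eq:yv} with explicit constants for every $T\geq1$. The proof uses two facts about FTRL, each proved in a few lines: the be-the-leader inequality, and a bound on how much a probability can \emph{decrease} when nonnegative losses are added.

The multiplier estimate and the induction are not needed. Neither are the convex conjugates and the three lemmas of \citet{ZS20} on which the original proof relies. Centers, non-center agents and the initial time steps are all covered by one calculation. As a by-product, we obtain a short proof of the average regret bound of \citet[Theorem~3.4]{YV23}.

\subsection{Related work}

The communication model and the cooperative loss estimator are due to \citet{CGM19}. \citet{BM19} introduced the graph partition that we use, and the idea of transferring regret between agents through a one-sided bound on the change of probabilities. Their analysis of Exp3 starts from the center and needs both a growth bound and a long horizon. \citet{QZC26} study a gossip model with agent-dependent losses by a blocking reduction, which also involves a bound on a ratio of probabilities. We know of no earlier proof of \eqref{eq:yv} other than the original one.

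The closest work in technique is that of \citet{GJ21}. For a single agent running Exp3 with delays, they compare the played distribution with a leader that sees the current loss, and they point out that this avoids upper bounds on probability ratios. We borrow this decomposition. It was extended to more general regularizers by \citet{HC22}, and \citet{HZLRC23} refined it by comparing intermediate iterates on the true losses. Applied directly to a center, it still leaves the mismatch described above. What we add is the choice of a neighbor as the reference agent.

We claim no novelty for the two lemmas. Lemma~\ref{lem:btl} is the standard be-the-leader argument \citep{KV05}. Lemma~\ref{lem:drop} is a multi-step form of the lower inequality in Lemma~3.3 of \citet{YV23}, with no restriction on the learning rate. It rests on the monotonicity of the Lagrange multiplier, which they also use. A related total variation bound for Tsallis entropy appears in \citet{CCCGM22}.

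\subsection{Organization of the paper}

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:alg} states the algorithms, the regret bounds and the two lemmas, and Section~\ref{sec:conclusion} concludes. The Appendix contains all proofs; that of \eqref{eq:yv} is in Appendix~\ref{app:main}.

\section{Problem formulation}\label{sec:problem}

Let $\mathcal{A}=\{1,\dots,K\}$, $K\geq2$, be the set of arms, and let $G=(\mathcal{V},\mathcal{E})$ be a connected undirected graph on $N\geq1$ agents. The set $\N(v)$ consists of $v$ and its neighbors. Loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ are fixed in advance.

At time $t$, agent $v$ draws an arm $I_t(v)$ from a distribution $p_t^v$, independently of the other agents given the past. It observes $\ell_t(I_t(v))$ and sends the arm, the loss and $p_t^v$ to its neighbors. They receive this message at the end of time step $t+d$, where $d\geq1$ is an integer. The \emph{individual regret} and the \emph{average regret} are
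\[
R_T^v=\E\left[\sum_{t=1}^T\ell_t(I_t(v))\right]-\min_{i\in\mathcal{A}}\sum_{t=1}^T\ell_t(i),
\qquad
R_T=\frac1N\sum_{v\in\mathcal{V}}R_T^v .
\]
Both algorithms below use the loss estimators
\[
\hl_t^v(i)=\frac{\ell_t(i)}{q_t^v(i)}\,\mathbb{I}\{I_t(u)=i\text{ for some }u\in\N(v)\},
\qquad
q_t^v(i)=1-\prod_{u\in\N(v)}\bigl(1-p_t^u(i)\bigr).
\]
We set $\hl^v_t=0$ for $t\leq0$ and $\hat L^v_t=\sum_{r\leq t}\hl^v_r$. When it acts at time $t$, agent $v$ knows $\hat L^v_{t-d-1}$.

\paragraph{Additional notation}
We write $\mathcal{P}_{K-1}$ for the probability simplex on $\mathcal{A}$ and $\alpha(G)$ for the independence number of $G$. Logarithms are natural. The $\sigma$-field generated by all actions up to and including time $t$ is $\mathcal{H}_t$, which is trivial for $t\leq0$.

By a \emph{regularizer} we mean a function $F(x)=\sum_if(x(i))$, where $f$ is continuous on $[0,1]$, $f'(0+)=-\infty$, and $f''$ is positive and non-increasing on $(0,1]$. The \emph{leader} for $L\in\mathbb{R}^K$ is
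\[
x_F(L)=\operatorname*{argmin}_{x\in\mathcal{P}_{K-1}}\{\ip{x}{L}+F(x)\}.
\]
It is unique by strict convexity, and its coordinates are positive because $f'(0+)=-\infty$. By symmetry, $x_F(0)$ is uniform.

\section{Algorithms and regret upper bounds}\label{sec:alg}

Both algorithms in this section are those of \citet{YV23}. We have only added constants to the regularizers to make them nonnegative, which does not change the leaders.

\subsection{The center-based algorithm}

In the center-based algorithm (CFTRL), each agent $v$ is assigned a center $C(v)$, whose distribution reaches it over $d(v)$ edges. A center $c$ has $C(c)=c$ and $d(c)=0$. The assignment is computed by Algorithms~3 and~4 of \citet{BM19}. When $K\geq\max_v|\N(v)|$, it has the following properties \citep[Lemma~7 and Theorem~8]{BM19}:
\begin{itemize}
\item[(P1)] every neighbor $u$ of a center $c$ has $C(u)=c$ and $d(u)=1$;
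\item[(P2)] every agent $v$ satisfies $e^{-d(v)/6}\,|\N(C(v))|\geq|\N(v)|/e$.
\end{itemize}
The original proof also takes these properties from \citet{BM19}. For completeness we verify them in Appendix~\ref{app:partition}.

A center $c$ uses the Tsallis entropy regularizer with learning rate $\eta=\eta(c)$,
\begin{equation}\label{eq:tsallis}
F(x)=\frac2\eta\left(\sqrt K-\sum_{i\in\mathcal{A}}\sqrt{x(i)}\right),
\qquad\text{for which}\quad 0\leq F\leq\frac{2\sqrt K}{\eta},\quad \frac1{f''(z)}=2\eta z^{3/2}.
\end{equation}
It plays $p_t^c=x_F(\hat L^c_{t-d-1})$. A non-center agent $v$ plays uniformly while $t\leq d(v)d$, and plays $p_t^v=p^{C(v)}_{t-d(v)d}$ afterwards.

\subsubsection{Individual regret upper bound}

\begin{theorem}\label{thm:main}
Let $K\geq\max_v|\N(v)|$, and let the agents run CFTRL with $\eta(c)=\sqrt{|\N(c)|/(3T)}$ at each center $c$. For all $T\geq1$, $d\geq1$ and $v\in\mathcal{V}$,
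\[
R_T^v\leq10\sqrt{\frac{KT}{|\N(v)|}}+\bigl(12+7\log(K)\bigr)\,d\sqrt{|\N(C(v))|\,T}.
\]
\end{theorem}

Since $K\geq2$, this implies \eqref{eq:yv}. The proof uses two deterministic lemmas.

\begin{lemma}\label{lem:btl}
Let $F_1,\dots,F_T$ be regularizers with $0\leq F_1\leq\dots\leq F_T\leq B$ on $\mathcal{P}_{K-1}$. Let $g_1,\dots,g_T\in\mathbb{R}^K$ and $x_t=x_{F_t}(g_1+\dots+g_t)$. Then, for every arm $i$,
\[
\sum_{t=1}^T\bigl(\ip{x_t}{g_t}-g_t(i)\bigr)\leq B.
\]
\end{lemma}

\begin{lemma}\label{lem:drop}
Let $F$ be a regularizer, $x=x_F(L)$ and $x'=x_F(L+\Delta)$, where $\Delta\in[0,\infty)^K$. Then, for every arm $i$,
\[
x(i)-x'(i)\leq\frac{\Delta(i)}{f''(x(i))}.
\]
\end{lemma}

In outline, all agents assigned to $c$ play the same sequence $x_t=x_F(\hat L_t^c)$, each with its own lag. Lemma~\ref{lem:btl} bounds the estimated regret of this sequence with no lag. Lemma~\ref{lem:drop} is then applied twice. On the estimated losses, it shows that the lag of a neighbor of $c$ costs $O(\eta\sqrt K/|\N(c)|+\eta d)$ per time step. On the true losses, it shows that lengthening or shortening the lag by one costs at most $2\eta$ per time step.

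\subsection{The decentralized algorithm}

In the decentralized algorithm (DFTRL), every agent plays $p_t^v=x_{F_t}(\hat L^v_{t-d-1})$ with the hybrid regularizer of \citet{ZS20},
\begin{equation}\label{eq:hybrid}
F_t(x)=\frac2\eta\left(\sqrt K-\sum_{i\in\mathcal{A}}\sqrt{x(i)}\right)+\frac1{\zeta_t}\left(\log(K)+\sum_{i\in\mathcal{A}}x(i)\log x(i)\right).
\end{equation}
With $\rho=\alpha(G)/N+1/K$, the rates are $\eta=(1-1/e)^{-1}\rho^{-1/4}\sqrt{2/T}$ and $\zeta_t=\sqrt{\log(K)/(dt)}$.

\subsubsection{Average regret upper bound}

The same lemmas recover Theorem~3.4 of \citet{YV23}.

\begin{theorem}\label{thm:avg}
If the agents run DFTRL, then $R_T\leq6\rho^{1/4}\sqrt{KT}+3\sqrt{d\log(K)T}$.
\end{theorem}

The proof is in Appendix~\ref{app:avg} and is not needed for Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}

The individual regret bound for CFTRL follows from the be-the-leader inequality and a one-sided bound on the leader, once the analysis is based on the agents that collect the observations. It holds for every time horizon.

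We have neither used nor reproved the lower bound of \citet[Theorem~4.1]{YV23}. Its term $\min\{T,\sqrt{KT/|\N(v)|}\}$ cannot apply to every agent of every graph with a universal constant. On a star with $K=N^2$ and $d=1$, a leaf has $|\N(v)|=2$, yet inequality \eqref{eq:component} below bounds its regret by $O(K^{1/4}\sqrt T)$. A natural question is which property of an agent's position in the graph determines its minimax regret.

\appendix
\section{Appendix}

\subsection{Individual regret}\label{app:main}

\subsubsection{The loss estimators}

Given $\mathcal{H}_{t-1}$, the indicator in $\hl_t^v(i)$ has mean $q_t^v(i)$. Hence
\begin{equation}\label{eq:moments}
\E[\hl_t^v(i)\mid\mathcal{H}_{t-1}]=\ell_t(i)\leq1,
\qquad
\E[\hl_t^v(i)^2\mid\mathcal{H}_{t-1}]\leq\frac1{q_t^v(i)}\leq1+\frac1{\sum_{u\in\N(v)}p_t^u(i)}.
\end{equation}
For the last inequality, call the sum $S$ and note that $1-q_t^v(i)\leq e^{-S}\leq1/(1+S)$.

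\subsubsection{Proof of Lemma~\ref{lem:btl}}

Let $\Phi_t=\min_{x\in\mathcal{P}_{K-1}}\{\ip{x}{g_1+\dots+g_t}+F_t(x)\}$, with $F_0=0$ and $\Phi_0=0$. The minimum is attained at $x_t$ and $F_t\geq F_{t-1}$, so $\Phi_t\geq\ip{x_t}{g_t}+\Phi_{t-1}$. Summing over $t$ and comparing with the point mass at $i$ gives $\sum_t\ip{x_t}{g_t}\leq\Phi_T\leq\sum_tg_t(i)+B$. \qed

\subsubsection{Proof of Lemma~\ref{lem:drop}}

By first-order optimality, neither $L(i)+f'(x(i))$ nor $L(i)+\Delta(i)+f'(x'(i))$ depends on $i$. Thus there is a number $\mu$ such that
\[
f'(x(i))-f'(x'(i))=\Delta(i)-\mu\qquad\text{for all }i.
\]
Some arm $j$ has $x(j)\leq x'(j)$, and $f'$ is increasing, so $\mu\geq\Delta(j)\geq0$. Since $f'$ is concave,
$f''(x(i))\,(x(i)-x'(i))\leq f'(x(i))-f'(x'(i))\leq\Delta(i)$. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}}

Let $c=C(v)$, $n=|\N(c)|$, $\eta=\eta(c)$ and $\hl_t=\hl_t^c$. For every integer $s\leq T$, put $x_s=x_F(\hat L^c_s)$. This vector is $\mathcal{H}_s$-measurable, and it is uniform for $s\leq0$. At every time $t\geq1$, an agent $w$ assigned to $c$ plays $p_t^w=x_{t-1-(d(w)+1)d}$. By Lemma~\ref{lem:drop} and \eqref{eq:tsallis},
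\begin{equation}\label{eq:drop}
x_s(i)-x_{s'}(i)\leq2\eta\,x_s(i)^{3/2}\sum_{r=s+1}^{s'}\hl_r(i)\qquad\text{whenever }s\leq s'.
\end{equation}

Let $y_t=x_{t-1-2d}$. By (P1), this is the distribution of all $n-1$ neighbors of $c$. If $n=1$, take $y_t=p_t^c=x_{t-1-d}$ instead. In either case at least $n/2$ agents in $\N(c)$ play $y_t$, so \eqref{eq:moments} gives
\begin{equation}\label{eq:var}
\E[\hl_t(i)^2\mid\mathcal{H}_{t-1}]\leq1+\frac{2}{n\,y_t(i)}.
\end{equation}
Let $i^*$ be a best arm. Since $\hl_t$ is conditionally unbiased and $y_t$ is $\mathcal{H}_{t-1}$-measurable,
\[
R_T^v=\sum_{t=1}^T\E\ip{p_t^v-y_t}{\ell_t}
+\sum_{t=1}^T\E\ip{y_t-x_t}{\hl_t}
+\E\sum_{t=1}^T\bigl(\ip{x_t}{\hl_t}-\hl_t(i^*)\bigr).
\]

\emph{First sum.} The vectors $p_t^v$ and $y_t$ are, in some order, $x_s$ and $x_{s'}$ with $0\leq s'-s\leq(d(v)+1)d$. Both are probability vectors and $\ell_t\in[0,1]^K$. Therefore
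\[
\E\ip{p_t^v-y_t}{\ell_t}\leq\E\sum_i\max\{x_s(i)-x_{s'}(i),0\}\leq2\eta(s'-s)\leq2\eta(d(v)+1)d.
\]
The middle inequality uses \eqref{eq:drop}, the bound $\E[\hl_r(i)\mid\mathcal{H}_s]\leq1$ for $r>s$, and $\sum_ix_s(i)^{3/2}\leq1$.

\emph{Second sum.} Write $y_t=x_s$, where $t-1-2d\leq s<t$. By \eqref{eq:drop},
\begin{align*}
\E\ip{y_t-x_t}{\hl_t}
&\leq2\eta\,\E\sum_iy_t(i)^{3/2}\Bigl(\hl_t(i)^2+\sum_{s<r<t}\hl_r(i)\hl_t(i)\Bigr)\\
&\leq2\eta\,\E\sum_iy_t(i)^{3/2}\Bigl(1+\frac2{n\,y_t(i)}+2d\Bigr)
\;\leq\;2\eta\Bigl(1+\frac{2\sqrt K}{n}+2d\Bigr).
\end{align*}
In the second inequality, the square is bounded by \eqref{eq:var}. For the at most $2d$ cross terms, $y_t$ is $\mathcal{H}_s$-measurable, and two applications of \eqref{eq:moments} give $\E[\hl_r(i)\hl_t(i)\mid\mathcal{H}_s]\leq1$. The last inequality uses $\sum_i\sqrt{y_t(i)}\leq\sqrt K$.

\emph{Third sum.} By Lemma~\ref{lem:btl} with $F_t=F$, this is at most $2\sqrt K/\eta$.

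Adding the three bounds, and using $d\geq1$ and $\eta=\sqrt{n/(3T)}$, we get
\begin{equation}\label{eq:component}
R_T^v\leq\frac{2\sqrt K}{\eta}+\frac{4\eta T\sqrt K}{n}+2\eta T(d(v)+4)d
=\frac{10}{\sqrt3}\sqrt{\frac{KT}{n}}+\frac2{\sqrt3}(d(v)+4)\,d\sqrt{nT}.
\end{equation}
Finally, (P2) gives $n\geq|\N(v)|/3$ and, as $n\leq K$, also $d(v)\leq6+6\log(K)$. Substituting these into \eqref{eq:component} proves the theorem. \qed

\subsection{Average regret}\label{app:avg}

\subsubsection{Proof of Theorem~\ref{thm:avg}}

The regularizers \eqref{eq:hybrid} satisfy the hypothesis of Lemma~\ref{lem:btl} with $B=2\sqrt K/\eta+\log(K)/\zeta_T$. They also satisfy $1/f_t''(z)\leq\min\{2\eta z^{3/2},\zeta_tz\}$. Put $x_t^v=x_{F_t}(\hat L_t^v)$. Lemma~\ref{lem:drop} with $\Delta=\sum_{r=t-d}^t\hl_r^v$, followed by \eqref{eq:moments} as in the second sum above, gives
\[
\E\ip{p_t^v-x_t^v}{\hl_t^v}\leq\E\sum_i\frac{d+1/q_t^v(i)}{f_t''(p_t^v(i))}
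\leq d\zeta_t+2\eta\,\E\sum_i\frac{p_t^v(i)^{3/2}}{q_t^v(i)}.
\]
We next use the inequality $\sum_v\bigl(p_t^v(i)/\sum_{u\in\N(v)}p_t^u(i)\bigr)\leq\alpha(G)$ \citep{MS11}, which has a standard random-order proof. Give each $v$ an independent exponential clock of rate $p_t^v(i)$. The agents whose clock rings first in their own neighborhood form an independent set, and its expected size is the left-hand side.

With \eqref{eq:moments}, this yields $\sum_{v,i}p_t^v(i)/q_t^v(i)\leq N+K\alpha(G)=NK\rho$. As in \citet{YV23}, the bound $p_t^v(i)\leq q_t^v(i)$ and the Cauchy--Schwarz inequality give
\[
\sum_{v,i}\frac{p_t^v(i)^{3/2}}{q_t^v(i)}\leq\sum_{v,i}\sqrt{p_t^v(i)}\sqrt{\frac{p_t^v(i)}{q_t^v(i)}}\leq N\sqrt{K\rho}.
\]
Applying Lemma~\ref{lem:btl} to each sequence $x_t^v$ and averaging over $v$, we obtain $R_T\leq B+d\sum_t\zeta_t+2\eta T\sqrt{K\rho}$. Substituting $\eta$ and $\zeta_t$, and using $\sum_{t\leq T}t^{-1/2}\leq2\sqrt T$, gives the claim. \qed

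\subsection{The graph partition}\label{app:partition}

The construction and its properties (P1) and (P2) are due to \citet{BM19}. The case $N=1$ is trivial, so let $n_v=|\N(v)|\in[2,K]$, and put $\theta=e^{-1/6}$.

Given centers at pairwise distance at least $3$, their Algorithm~3 assigns a \emph{mass} $M(v)$ to each agent. A center $c$ has mass $n_c$. Its neighbors copy from it and have mass $\theta n_c$. Any other agent $v$, which we call \emph{free}, copies from a neighbor $u$ of largest mass and has $M(v)=\theta M(u)$. Thus (P1) holds, and $M(v)=\theta^{d(v)}n_{C(v)}$. Their Algorithm~4 starts with no centers and zero masses. An agent $v$ is \emph{unsatisfied} if it is at distance at least $3$ from all centers and $M(v)<n_v$. While such agents exist, one with the largest $n_v$ becomes a center and the masses are recomputed.

Property (P2) says that $M(v)\geq\theta^6n_v$ at termination. This is immediate if no center is within distance $2$ of $v$. Otherwise, let $c$ be the first center chosen within that distance, and consider the moment just before this choice. If $v$ is unsatisfied, then $n_c\geq n_v$. If not, then $M(v)\geq n_v$, and since $c$ and its neighbors are free, $n_c>M(c)\geq\theta^2M(v)$. In both cases $n_c\geq\theta^2n_v$.

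From then on, $M(v)\geq\theta^2n_c$ as long as no other center is adjacent to $v$. If a neighbor $c'$ of $v$ later becomes a center, then just before that choice $n_{c'}>M(c')\geq\theta M(v)\geq\theta^3n_c$. Ever after, $M(v)=\theta n_{c'}\geq\theta^4n_c$. In all cases the final mass is at least $\theta^4n_c\geq\theta^6n_v$.

Algorithm~3 stops propagating masses after $\lfloor12\log(K)\rfloor+1$ rounds. This cutoff alters only masses below $K\theta^{12\log(K)}=1/K$. It therefore changes neither the tests $M(v)<n_v$ nor the final assignment, in which all masses are at least $2/e>1/K$. \qed

\end{document}
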